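# A Sharp Stationarity Theorem for Borwein Proper Efficient Solutions of Lipschitz Problems with Vanishing Constraints under an Abadie-Type Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Borwein proper efficient solutions of locally Lipschitz multiobjective problems with vanishing constraints. Huang and Zhu stated a strictly strong stationary condition for such solutions under an Abadie data qualification, a closedness assumption and a limit condition. We give a counterexample to their statement and prove a theorem that contains its corrected form. The theorem needs an Abadie-type qualification and only one of the other two assumptions. It also applies where strong stationarity fails. It yields positive objective multipliers and all the relations of strong stationarity, except for the signs of at most $\max\{0,q+s+c-1\}$ biactive multipliers. Here $q$ is the rank of the objective subgradients, $c$ measures the linear dependence of the active constraints, and $s$ is the total dimension of their subdifferentials, not counting the biactive vanishing functions. The bound is attained for all $q\ge1$ and $s,c\ge0$. The proof uses a Borsuk–Ulam theorem to merge the multipliers of opposite branches.

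**Keywords:** Borwein proper efficient solution; vanishing constraints; strong stationarity; Clarke subdifferential; Borsuk–Ulam theorem

**MSC:** 90C46; 90C29; 49J52

## 1. Introduction

A multiplier rule for a multiobjective problem is most informative when every objective receives a positive weight. Pareto efficiency does not guarantee this, even without constraints. It is therefore natural to seek such rules at proper efficient solutions, such as those of Borwein [1].

We consider the multiobjective mathematical program with vanishing constraints (MMPVC)

$$
\min\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad h_i(x)\ge0,\quad h_i(x)g_i(x)\le0,\quad i\in I:=\{1,\dots,m\},
$$

where all functions are locally Lipschitz on $\mathbb R^n$. The difficulty lies in the *biactive* indices, at which $h_i$ and $g_i$ both vanish. Each of them splits the feasible set into two branches.

Achtziger and Kanzow [2] introduced the smooth scalar problem. Its minimizers are strongly stationary under a linear independence qualification and M-stationary under much weaker ones [2–4]. Benko and Gfrerer [5] and Harder [6] found conditions between these two. For smooth scalar programs with complementarity constraints, Gfrerer's strong M-stationarity [7] implicitly bounds the number of indices violating strong stationarity by the rank deficiency of the active gradients. Ye and Zhang [8] showed that, for complementarity constraints, linear independence no longer ensures strong stationarity when the objective is nonsmooth.

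Kazemi and Kanzi [9] treated nonsmooth vanishing constraints. Several objectives were considered in [10] for smooth data and in [11] for Lipschitz data. Weakest qualifications for smooth multiobjective programs appear in [12,13].

The work closest to ours is that of Huang and Zhu [14]. Their Theorem 1 asserts strictly strong stationarity at a Borwein proper efficient solution under three assumptions: a data qualification called $\varepsilon$-PADQ, closedness of a cone, and a limit condition $(\Upsilon)$. However, strictly strong stationarity can fail for two linear objectives and linearly independent linear constraint functions (see Theorem 2). Their theorem says nothing about such points.

We determine how much of the condition survives. Assume an Abadie-type qualification adapted to the branches, together with either closedness of the multiplier cones or $(\Upsilon)$. Theorem 1 and Proposition 1 show that only the signs of at most $\max\{0,q+s+c-1\}$ biactive multipliers can be lost. The bound involves neither the number of biactive indices nor the dimensions of the subdifferentials of the biactive $g_i$. Each constraint function carries a single real multiplier, even if it is nonsmooth and the sign of the multiplier is free.

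Section 2 collects the tools. In Section 3 we show that [14] (Theorem 1) needs a correction, and we prove the main theorem. We then deduce the corrected statement with one assumption fewer, verify the hypotheses for linearly independent and for affine constraints, and prove sharpness. Section 4 concludes.

## 2. Preliminaries

For $t\in\mathbb R$ put $t^\pm=\max\{\pm t,0\}$. For $D\subseteq\mathbb R^n$ let $\sigma_D(d)=\sup_{\xi\in D}\langle\xi,d\rangle$ and

$$
D^-=\{d\mid\langle\xi,d\rangle\le0\ \ \forall\xi\in D\},\qquad D^\sharp=\{d\mid\langle\xi,d\rangle<0\ \ \forall\xi\in D\}.
$$

The dimension of a convex set is that of its affine hull. The cone generated by the empty set is $\{0\}$. The contingent cone $T(S,\bar x)$ consists of all limits of sequences $(x_\nu-\bar x)/t_\nu$ with $x_\nu\in S$ and $t_\nu\downarrow0$.

For a locally Lipschitz function $\psi$, we write $\psi^\circ(\bar x;d)$ for the Clarke directional derivative and $\partial\psi(\bar x)$ for the Clarke subdifferential. This set is nonempty, compact and convex, and its support function is $\psi^\circ(\bar x;\cdot)$. Moreover, $\partial(t\psi)=t\,\partial\psi$ for $t\in\mathbb R$, and $\partial(\psi_1+\psi_2)\subseteq\partial\psi_1+\partial\psi_2$; see [15].

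The first lemma follows from the Mordukhovich criterion, because the Clarke subdifferential contains the limiting one.

**Lemma 1** ([16], Theorem 9.43). *Let $\Phi:\mathbb R^n\to\mathbb R^k$ be locally Lipschitz, with $0\notin\partial\langle v,\Phi\rangle(\bar x)$ for all $v\ne0$. Then there is $M>0$ such that $\operatorname{dist}(x,\Phi^{-1}(w))\le M\|\Phi(x)-w\|$ for all $(x,w)$ near $(\bar x,\Phi(\bar x))$.*

In the next two lemmas, $\mathbb B\subset\mathbb R^n$ is a closed ball of positive radius centered at the origin.

**Lemma 2.** *Let $D\subset\mathbb R^n$ be convex. Let $\varphi:\mathbb B\to\mathbb R$ be continuous, with $\varphi(d)\in\{\langle\xi,d\rangle\mid\xi\in D\}$ for each $d$. For every $\delta>0$ there is a continuous map $\xi:\mathbb B\to D$ such that $|\langle\xi(d),d\rangle-\varphi(d)|<\delta$ on $\mathbb B$.*

**Proof.** The relatively open sets $\{d\in\mathbb B\mid|\langle\xi,d\rangle-\varphi(d)|<\delta\}$, $\xi\in D$, cover $\mathbb B$. Take a finite subcover, given by $\xi^1,\dots,\xi^k$, and a subordinate partition of unity $(\chi_l)$. Put $\xi(d)=\sum_l\chi_l(d)\xi^l$. □

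The following is a Borsuk–Ulam theorem for correspondences, of the kind proved by Schick, Simon, Spież and Toruńczyk [17] (Theorem 2.4). We include the standard homotopy argument for the form that we need.

**Lemma 3.** *Let $\Sigma$ be the unit sphere of $\mathbb R^\kappa$, $\kappa\ge1$. Let $V:\Sigma\times\mathbb B\to\mathbb R^n$ be continuous, with $\langle V(y,d),d\rangle>0$ whenever $d$ lies on the boundary of $\mathbb B$. Then $\Gamma:=V^{-1}(0)$ is nonempty. For every continuous $\psi:\Gamma\to\mathbb R^{\kappa-1}$ there are $(y,d),(-y,d')\in\Gamma$ with $\psi(y,d)=\psi(-y,d')$.*

**Proof.** Extend $\psi$ continuously to $\Sigma\times\mathbb B$ by Tietze's theorem. For $t\in[0,1]$ put

$$
V_t(y,d)=(1-t)d+tV(y,d),\qquad\psi_t(y,d)=(1-t)(y_1,\dots,y_{\kappa-1})+t\psi(y,d),
$$

$$
F_t(y,d,d')=\big(V_t(y,d),\ V_t(-y,d'),\ \psi_t(y,d)-\psi_t(-y,d')\big).
$$

By the boundary condition, the zeros of all the maps $F_t$ lie in one compact subset of $X=\Sigma\times\operatorname{int}\mathbb B\times\operatorname{int}\mathbb B$.

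The involution $(y,d,d')\mapsto(-y,d',d)$ acts freely on $X$. Each $F_t$ is equivariant with respect to it and the linear involution $(v,v',w)\mapsto(v',v,-w)$. Thus $F_t$ is a section of a vector bundle of rank $2n+\kappa-1$ over the manifold $X/\mathbb Z_2$, which has the same dimension. The section $F_0$ has exactly one zero, the orbit $(\pm e_\kappa,0,0)$, and this zero is transversal.

Suppose that $F_1$ has no zero. Approximate the homotopy by a smooth one that is transversal to the zero section, equals $F_0$ at $t=0$, and has no zeros at $t=1$ or outside a compact set. Its zero set is a compact one-dimensional manifold with exactly one boundary point, which is impossible. Hence $F_1$ has a zero, and both assertions follow. □

## 3. Main Results

Let $S$ be the feasible set of MMPVC, let $f=(f_1,\dots,f_p)$, and fix $\bar x\in S$. As usual, $I$ is partitioned into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$. The first subscript is the sign of $h_i(\bar x)$, and the second is that of $g_i(\bar x)$. Put

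$$
I_0=I_{0+}\cup I_{00}\cup I_{0-},\qquad I_*=I_0\cup I_{+0},\qquad
D_i=\begin{cases}-\partial h_i(\bar x),&i\in I_0,\\ \partial g_i(\bar x),&i\in I_{+0}.\end{cases}
$$

For $0<\eta\le1/p$ let

$$
\Delta_\eta=\Big\{\lambda\in\mathbb R^p\ \Big|\ \lambda_j\ge\eta,\ \sum_j\lambda_j=1\Big\},\qquad
C_\eta=\bigcup_{\lambda\in\Delta_\eta}\sum_j\lambda_j\partial f_j(\bar x).
$$

The set $C_\eta$ is the $\eta$-core of [14]. It is compact and convex, it grows as $\eta$ decreases, and

$$
\sigma_{C_\eta}(d)=\max_{\lambda\in\Delta_\eta}\sum_j\lambda_jf_j^\circ(\bar x;d).
$$

**Definition 1** ([14]). *The point $\bar x$ is a Borwein proper efficient solution if $\operatorname{cl}\operatorname{cone}(f(S)-f(\bar x))\cap(-\mathbb R^p_+)=\{0\}$.*

The equivalence in the next lemma is a form of Henig's description of proper efficiency by dilating cones [18].

**Lemma 4.** *The point $\bar x$ is Borwein proper efficient if and only if there is $\eta_0\in(0,1/p]$ such that*

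$$
\max_{\lambda\in\Delta_{\eta_0}}\langle\lambda,f(x)-f(\bar x)\rangle\ge0\qquad\forall x\in S.\tag{1}
$$

*In that case $\sigma_{C_\eta}\ge0$ on $T(S,\bar x)$ for all $\eta\in(0,\eta_0]$.*

**Proof.** If (1) holds, the function $\sigma_{\Delta_{\eta_0}}$ is nonnegative on $\operatorname{cl}\operatorname{cone}(f(S)-f(\bar x))$. It is negative on $-\mathbb R^p_+\setminus\{0\}$, so $\bar x$ is Borwein proper efficient.

If (1) fails for every $\eta_0$, there are unit vectors $w_k\in\operatorname{cone}(f(S)-f(\bar x))$ with $\sigma_{\Delta_{1/k}}(w_k)<0$. A cluster point $w$ satisfies $\langle\lambda,w\rangle\le0$ for all $\lambda$ with positive entries. Hence $w\in-\mathbb R^p_+\setminus\{0\}$, and $\bar x$ is not Borwein proper efficient.

Finally, let $(x_\nu-\bar x)/t_\nu\to d$ with $x_\nu\in S$ and $t_\nu\downarrow0$. Apply (1) to $x_\nu$ and divide by $t_\nu$. Since $\limsup_\nu(f_j(x_\nu)-f_j(\bar x))/t_\nu\le f_j^\circ(\bar x;d)$, we obtain $\sigma_{C_\eta}(d)\ge\sigma_{C_{\eta_0}}(d)\ge0$. □

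**Definition 2.** *Let $G\subseteq I_{00}$. The point $\bar x$ is strictly strongly stationary outside $G$ if there are real numbers $\zeta^f_j,\zeta^h_i,\zeta^g_i$ such that*

$$
0\in\sum_{j=1}^p\zeta_j^f\partial f_j(\bar x)+\sum_{i\in I}\big(\zeta_i^g\partial g_i(\bar x)-\zeta_i^h\partial h_i(\bar x)\big),\tag{2}
$$

$$
\zeta^h_i=0\ \ (i\in I_{+0}\cup I_{+-}),\qquad\zeta^h_i\ge0\ \ (i\in I_{0-}\cup(I_{00}\setminus G)),\tag{3}
$$

$$
\zeta_i^g=0\ \ (i\in I_0\cup I_{+-}),\qquad\zeta_i^g\ge0\ \ (i\in I_{+0}),\tag{4}
$$

$$
\zeta_j^f>0\ \ (j=1,\dots,p),\qquad\sum_j\zeta_j^f=1.\tag{5}
$$

For $G=\emptyset$ this is the strictly strong stationary condition of [14]. For every $G$ it implies M-stationarity, since $\zeta_i^g=0$ on $I_{00}$. In terms of the cone

$$
\mathcal M_G=\Big\{\sum_{i\in I_*}\zeta_i\xi_i\ \Big|\ \xi_i\in D_i,\ \zeta_i\in\mathbb R,\ \zeta_i\ge0\text{ for }i\notin I_{0+}\cup G\Big\},
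$$

conditions (2)–(5) say that $0\in C_\eta+\mathcal M_G$ for some $\eta$. Fixing the signs of the $\zeta_i$ shows that $\mathcal M_G$ is a finite union of convex cones. It need not be convex.

We now recall the hypotheses of [14] (Theorem 1). Let $p>1$, $0<\varepsilon<1/p$, and

$$
\mathcal L=\bigcup_{i\in I_*}D_i\ \cup\bigcup_{i\in I_{0+}}(-D_i).
$$

That theorem asserts (2)–(5) with $G=\emptyset$ at a Borwein proper efficient solution, provided that $\operatorname{cone}(\operatorname{co}\mathcal L)$ is closed and the following two conditions hold.

- **$\varepsilon$-PADQ:** every $d\in C_\varepsilon^\sharp\cap\mathcal L^-$ belongs to $T(S,\bar x)$, and all $f_j$ have nonpositive upper Dini derivatives at $\bar x$ in the direction $d$.
- **$(\Upsilon)$:** if unit vectors $v_k\in C_{1/k}^\sharp$, $k>p$, converge to $v$, then $v\in(\partial f_j(\bar x))^\sharp$ for some $j$.

These assumptions are not sufficient.

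**Example 1.** Let $n=p=2$, $m=1$, $\bar x=0$, and

$$
f_1=2x_1-x_2,\qquad f_2=x_1-2x_2,\qquad h_1=\max\{x_1,x_2,0\}+\|x\|^2,\qquad g_1\equiv1.
$$

Then $S=\{0\}$, so $\bar x$ is Borwein proper efficient. We have $I_{0+}=\{1\}$ and $\partial h_1(0)=\operatorname{co}\{0,e_1,e_2\}$. Thus $\operatorname{cone}(\operatorname{co}\mathcal L)=\mathbb R^2$ is closed and $\mathcal L^-=\{0\}$, so $\varepsilon$-PADQ holds. A limit $v$ as in $(\Upsilon)$ is a unit vector with $\langle\nabla f_j,v\rangle\le0$ for $j=1,2$. The two gradients are independent, so one inequality is strict and $(\Upsilon)$ holds.

Every convex combination of the two gradients has coordinates of strictly opposite signs. No real multiple of an element of $\partial h_1(0)$ has this property. Hence (2)–(5) cannot hold.

**Remark 1.** The last step of the proof in [14] replaces $\alpha\,\partial h_i(\bar x)-\beta\,\partial h_i(\bar x)$ by $(\alpha-\beta)\partial h_i(\bar x)$. This can fail unless the subdifferential is a singleton. Li and Ye [19] point out the same obstacle in optimal control.

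We introduce two notions. The first is a qualification that respects the branches at a chosen set $B$ of biactive indices.

**Definition 3.** *For $B\subseteq I_{00}$, let $\Lambda_B$ be the set of $d\in\mathbb R^n$ with the following properties:*

*(i) $\sigma_{D_i}(d)\le0$ for $i\in I_*\setminus(I_{0+}\cup B)$;*

*(ii) for some sequence $t_\nu\downarrow0$, the limits $\hat h_i=\lim_\nu h_i(\bar x+t_\nu d)/t_\nu$, $i\in I_{0+}\cup B$, exist and satisfy*

$$
\hat h_i=0\quad(i\in I_{0+}),\qquad\hat h_i\ge0,\quad\hat h_i\,g_i^\circ(\bar x;d)\le0\quad(i\in B).
$$

*For $0<\varepsilon\le1/p$, the $(\varepsilon,B)$-Abadie data qualification, or $(\varepsilon,B)$-ADQ, holds at $\bar x$ if $C_\varepsilon^\sharp\cap\Lambda_B\subseteq T(S,\bar x)$.*

If $\partial h_i(\bar x)$ is a singleton for each $i\in I_{0+}$, then $\Lambda_\emptyset=\mathcal L^-$, and $\varepsilon$-PADQ implies $(\varepsilon,\emptyset)$-ADQ. For smooth constraints, $\Lambda_{I_{00}}$ is the MPVC-linearized cone of [3,4], so the MPVC-Abadie qualification implies $(\varepsilon,I_{00})$-ADQ.

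The second notion measures the freedom in the multipliers. Let $Q$ be the linear span of $\bigcup_j\partial f_j(\bar x)$, and let

$$
\mathcal P=Q\times\prod_{i\in I_*}\operatorname{span}D_i\times\mathbb R^B.
$$

For $\mu=(u,z,\tau)\in\mathcal P$ put

$$
\|\mu\|=\|u\|+\sum_{i\in I_*}\|z_i\|+\sum_{i\in B}|\tau_i|,\qquad
r(\mu)=\operatorname{dist}\Big(0,\ u+\sum_{i\in I_*}z_i+\sum_{i\in B}\tau_i\partial g_i(\bar x)\Big).
$$

**Definition 4.** *The multiplier dimension $\kappa_B$ is the least integer $\kappa\ge1$ for which there is a linear map $\pi:\mathcal P\to\mathbb R^\kappa$ such that $\pi(\mu)=0$ and $r(\mu)=0$ imply $\mu=0$.*

This number has an explicit bound. Put

$$
q=\dim Q,\qquad s=\sum_{i\in I_*}\dim D_i.
$$

Consider the list of sets $D_i$ $(i\in I_*)$ and $\partial g_i(\bar x)$ $(i\in B)$. Let $c_B$ be the least number of sets that must be deleted so that every choice of one vector from each remaining set is linearly independent.

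We write $c=c_{I_{00}}$, so that $c_B\le c$. We say that *MPVC-LICQ* holds if $c=0$. For smooth constraints this is the usual notion.

**Proposition 1.** *For every $B\subseteq I_{00}$, $\ \kappa_B\le\max\{1,q+s+c_B\}$.*

**Proof.** Delete $c_B$ sets as above, and fix $\xi_i\in D_i$ for each retained $D_i$. Let $U\subseteq\mathcal P$ be the subspace on which $u=0$, $z_i\in\mathbb R\xi_i$ for each retained $D_i$, and all components belonging to deleted sets vanish. By independence, $r$ has no nonzero root in $U$. Since $\dim\operatorname{span}D_i\le\dim D_i+1$, the codimension of $U$ is at most $q+s+c_B$. Take $\pi$ with kernel $U$. □

We can now prove the main theorem.

**Theorem 1.** *Let $\bar x$ be a Borwein proper efficient solution of MMPVC, and let $\eta_0$ satisfy (1). Suppose that $(\varepsilon,B)$-ADQ holds for some $B\subseteq I_{00}$ and $\varepsilon\in(0,1/p]$. Put $\eta=\min\{\varepsilon,\eta_0\}$. Then there is $G\subseteq B$ such that*

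$$
|G|\le\kappa_B-1\qquad\text{and}\qquad0\in C_\eta+\operatorname{cl}\mathcal M_G.\tag{6}
$$

*If either $\mathcal M_G$ is closed or $(\Upsilon)$ holds, then $\bar x$ is strictly strongly stationary outside $G$. In the first case one can take $\zeta_j^f\ge\eta$ for all $j$.*

**Proof.** Write $C=C_\eta$, $\kappa=\kappa_B$ and $E=I_{0+}\cup B$. If $0\in C$, all assertions hold with $G=\emptyset$. Assume therefore that $\delta:=\operatorname{dist}(0,C)>0$.

Take $\pi$ as in Definition 4. The function $\|\pi(\cdot)\|+r(\cdot)$ is continuous, positively homogeneous and positive away from the origin. Hence there is $M>0$ with

$$
\|\mu\|\le M\big(\|\pi(\mu)\|+r(\mu)\big)\qquad\forall\mu\in\mathcal P.\tag{7}
$$

*Step 1: a sphere of branches.* Let $\Sigma$ be the unit sphere of $\mathbb R^\kappa$, and let $w_i=(1,i,\dots,i^{\kappa-1})$ for $i\in B$. Any $\kappa$ of these vectors are linearly independent. By compactness there is $\theta>0$ such that, for every $y\in\Sigma$, the set

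$$
G(y)=\{i\in B\mid|\langle w_i,y\rangle|<\theta\}
$$

has at most $\kappa-1$ elements. Define

$$
\alpha_i(y)=\min\{1,\langle w_i,y\rangle^+/\theta\}\quad(i\in B),\qquad
\beta_i(y)=\begin{cases}1-\alpha_i(y),&i\in B,\\1,&i\in I_{0+},\\0,&i\in I_*\setminus E.\end{cases}
$$

Let $\mathbb B$ be the closed ball about the origin of radius $2+\max_{u\in C}\|u\|$. By the Arzelà–Ascoli theorem there is one sequence $t_\nu\downarrow0$ along which $h_i(\bar x+t_\nu d)/t_\nu$ converges uniformly on $\mathbb B$ to a continuous function $\hat h_i(d)$, for every $i\in E$. Put

$$
\varphi_i=-\hat h_i\quad(i\in E),\qquad\varphi_i=\sigma_{D_i}\quad(i\in I_*\setminus E).
$$

For $i\in E$ we have $\pm\hat h_i(d)\le(\pm h_i)^\circ(\bar x;d)$. Consequently, for every $i\in I_*$, the value $\varphi_i(d)$ lies in the interval $\{\langle\xi,d\rangle\mid\xi\in D_i\}$.

Define a continuous nonnegative function on $\Sigma\times\mathbb B$ by

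$$
P(y,d)=\sum_{i\in I_*}\Big[(\varphi_i(d)^+)^2+\beta_i(y)(\varphi_i(d)^-)^2\Big]+\sum_{i\in B}\alpha_i(y)\big(g_i^\circ(\bar x;d)^+\big)^2.
$$

We claim that

$$
P(y,d)=0\ \Longrightarrow\ d\in\Lambda_B.\tag{8}
$$

Indeed, $P(y,d)=0$ gives $\varphi_i(d)\le0$ on $I_*$ and $\varphi_i(d)=0$ on $I_{0+}$. If $i\in B$ and $\hat h_i(d)>0$, then $\beta_i(y)=0$. Thus $\alpha_i(y)=1$, and so $g_i^\circ(\bar x;d)\le0$.

*Step 2: approximate multipliers.* For an integer $R\ge1$ put

$$
\zeta_i(y,d)=R\big(\varphi_i(d)^+-\beta_i(y)\varphi_i(d)^-\big)\quad(i\in I_*),\qquad
\tau_i(y,d)=R\,\alpha_i(y)\,g_i^\circ(\bar x;d)^+\quad(i\in B).
$$

Apply Lemma 2 to $\sigma_C$, $\varphi_i$ and $g_i^\circ(\bar x;\cdot)$. This gives continuous maps $u:\mathbb B\to C$, $\xi_i:\mathbb B\to D_i$ and $\omega_i:\mathbb B\to\partial g_i(\bar x)$. Set

$$
V_R(y,d)=d+u(d)+\sum_{i\in I_*}\zeta_i(y,d)\xi_i(d)+\sum_{i\in B}\tau_i(y,d)\omega_i(d).
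$$

For fixed $R$, the functions $\zeta_i$ and $\tau_i$ are bounded, and $\sum_i\zeta_i\varphi_i+\sum_i\tau_ig_i^\circ(\bar x;\cdot)=RP$. We may therefore choose the accuracy in Lemma 2, depending on $R$, so that

$$
\langle V_R(y,d),d\rangle\ge\|d\|^2+\sigma_C(d)+RP(y,d)-1/R\qquad\text{on }\Sigma\times\mathbb B.\tag{9}
$$

The right side is positive when $d$ is on the boundary of $\mathbb B$. By Lemma 3, the compact set $\Gamma_R=V_R^{-1}(0)$ is nonempty. We show that

$$
\rho_R:=\max\{\|d\|\mid(y,d)\in\Gamma_R\}\longrightarrow0\qquad(R\to\infty).\tag{10}
$$

Otherwise, along a subsequence, points $(y_R,d_R)\in\Gamma_R$ converge to some $(y,d)$ with $d\ne0$. By (9),

$$
P(y,d)=0,\qquad\sigma_C(d)\le-\|d\|^2<0.
$$

Since $C_\varepsilon\subseteq C$, (8) yields $d\in C_\varepsilon^\sharp\cap\Lambda_B\subseteq T(S,\bar x)$. This contradicts Lemma 4 and proves (10).

*Step 3: two opposite branches.* Define a continuous map $\mu:\Gamma_R\to\mathcal P$ by

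$$
\mu(y,d)=\Big(u(d),\ \big(\zeta_i(y,d)\xi_i(d)\big)_{i\in I_*},\ \big(\tau_i(y,d)\big)_{i\in B}\Big).
$$

The equation $V_R(y,d)=0$ gives $r(\mu(y,d))\le\|d\|\le\rho_R$. The function $r$ is convex on the part of $\mathcal P$ where $\tau\ge0$, because the sets $\partial g_i(\bar x)$ are convex. Thus $r\le\rho_R$ on the compact set $\operatorname{co}\mu(\Gamma_R)$. Every point of this set has its first component in $C$, and hence has norm at least $\delta$.

Take $R$ so large that $M\rho_R<\delta$. By (7), $0\notin\pi(\operatorname{co}\mu(\Gamma_R))$. There is therefore a linear functional $\ell$ on $\mathbb R^\kappa$ that is positive on $\pi(\mu(\Gamma_R))$. The map

$$
\psi(y,d)=\frac{\pi(\mu(y,d))}{\ell(\pi(\mu(y,d)))}
$$

takes its values in the hyperplane $\{\ell=1\}$, which we identify with $\mathbb R^{\kappa-1}$.

By Lemma 3 there are $(y,d),(-y,d')\in\Gamma_R$ such that

$$
\mu:=\mu(y,d)=(u,z,\tau),\qquad\mu':=\mu(-y,d')=(u',z',\tau')
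$$

satisfy $\pi(\mu)=\gamma\pi(\mu')$ for some $\gamma>0$. Exchanging the two points if necessary, we assume $\gamma\le1$.

Since $\alpha_i(y)\alpha_i(-y)=0$, we have $\tau_i\tau_i'=0$ for all $i\in B$. Hence

$$
\tau_i\omega_i(d)-\gamma\tau_i'\omega_i(d')\in(\tau_i-\gamma\tau_i')\,\partial g_i(\bar x),\qquad0\le\tau_i\le|\tau_i-\gamma\tau_i'|.
$$

Subtract $\gamma V_R(-y,d')=0$ from $V_R(y,d)=0$. The inclusion above gives

$$
r(\mu-\gamma\mu')\le\|d-\gamma d'\|\le2\rho_R.
$$

Since $\pi(\mu-\gamma\mu')=0$, estimate (7) yields

$$
\sum_{i\in I_*}\|z_i-\gamma z_i'\|+\sum_{i\in B}\tau_i\le2M\rho_R.\tag{11}
$$

*Step 4: merging the multipliers.* Put $\tilde z_i=\gamma z_i'$ if $i\in B$ and $\langle w_i,y\rangle\le-\theta$. Put $\tilde z_i=z_i$ for all other $i\in I_*$. Each $\tilde z_i$ is a real multiple of an element of $D_i$. The factor is nonnegative in the following cases:

- $i\in I_*\setminus E$, because $\beta_i\equiv0$;
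- $i\in B$ and $\langle w_i,y\rangle\ge\theta$, because $\beta_i(y)=0$;
- $i\in B$ and $\langle w_i,y\rangle\le-\theta$, because $\beta_i(-y)=0$.

These cases cover $I_*\setminus(I_{0+}\cup G(y))$, so $\sum_i\tilde z_i\in\mathcal M_{G(y)}$.

Let $L\ge1$ bound the norms of the elements of $\partial g_i(\bar x)$, $i\in B$. From $V_R(y,d)=0$ and (11),

$$
\Big\|u+\sum_{i\in I_*}\tilde z_i\Big\|\le\|d\|+L\sum_{i\in B}\tau_i+\sum_{i\in I_*}\|z_i-\gamma z_i'\|\le(1+2LM)\rho_R.
$$

Some set $G$ occurs as $G(y)$ for infinitely many $R$. For this set, (10) and the compactness of $C$ give (6). If $\mathcal M_G$ is closed, (2)–(5) follow with $\zeta_j^f\ge\eta$.

*Step 5: removing the closure under $(\Upsilon)$.* The cone $\mathcal M_G$ is a finite union of convex cones. One of them, say $K$, satisfies

$$
0\in C_\eta+\operatorname{cl}K.\tag{12}
$$

It suffices to show that $C_{1/k}\cap(-K)\ne\emptyset$ for some $k>p$.

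Suppose not. Separation gives unit vectors $v_k\in K^-$ with $\sigma_{C_{1/k}}(v_k)\le0$. Also $0\notin C_{1/k}$, so $C_{1/k}^\sharp$ is nonempty. Add to $v_k$ a small positive multiple of one of its elements and normalize. We obtain unit vectors $v_k'\in C_{1/k}^\sharp$ with $\|v_k'-v_k\|\to0$.

The sets $C_{1/k}^\sharp$ decrease with $k$. After passing to a subsequence and relabeling, we may thus assume that $v_k'\in C_{1/k}^\sharp$ and $v_k'\to v\in K^-$. Then $\sigma_{C_{\eta'}}(v)\le0$ for all $\eta'\in(0,1/p]$. Letting $\eta'\downarrow0$ gives $f_j^\circ(\bar x;v)\le0$ for every $j$.

By $(\Upsilon)$, one of these inequalities is strict. Hence $\sigma_{C_\eta}(v)<0$, and $\langle v,\cdot\rangle$ is negative on $C_\eta+\operatorname{cl}K$. This contradicts (12). □

**Remark 2.** Several ingredients of the proof have precedents. Pairs of multipliers for complementary branches underlie the Q-stationarity of Benko and Gfrerer [5]. Quadratic penalty multipliers were used by McShane [20], and fixed-point arguments for nonsmooth equality constraints by Ioffe [21]. Vectors in general position were combined with the Borsuk–Ulam theorem in Bárány's proof of Kneser's conjecture [22].

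For smooth constraints, $r^{-1}(0)$ is a subspace and $\mathcal M_G$ is convex. In the Lipschitz case neither need be true, which is why we use Lemma 3.

The case $B=\emptyset$ corrects [14] (Theorem 1) and shows that either of its two auxiliary assumptions can be dropped.

**Corollary 1.** *Let $\bar x$ be a Borwein proper efficient solution at which $\varepsilon$-PADQ holds. Suppose that $\operatorname{cone}(\operatorname{co}\mathcal L)$ is closed or that $(\Upsilon)$ holds. Then $0\in C_\eta+\operatorname{cone}(\operatorname{co}\mathcal L)$ for some $\eta>0$. If, in addition, $\partial h_i(\bar x)$ is a singleton for every $i\in I_{0+}$, then (2)–(5) hold with $G=\emptyset$.*

**Proof.** Replace each pair $(h_i,g_i)$, $i\in I_{0+}$, by the two pairs $(h_i,-1)$ and $(-h_i,-1)$. The new feasible set is contained in $S$ and agrees with $S$ near $\bar x$. So $\bar x$ remains Borwein proper efficient, and the contingent cone is unchanged.

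For the new problem, $\Lambda_\emptyset=\mathcal L^-$ and $\mathcal M_\emptyset=\operatorname{cone}(\operatorname{co}\mathcal L)$. Theorem 1 with $B=\emptyset$ gives the first assertion. Under the additional assumption, $\operatorname{cone}(\operatorname{co}\mathcal L)$ is also the cone $\mathcal M_\emptyset$ of the original problem. □

For $B=I_{00}$, the hypotheses of Theorem 1 follow from familiar conditions on the constraints alone.

**Corollary 2.** *Let $\bar x$ be a Borwein proper efficient solution. Suppose that MPVC-LICQ holds at $\bar x$, or that all $h_i$ and $g_i$ are affine. Then $\bar x$ is strictly strongly stationary outside a set $G$ with*

$$
|G|\le\max\{0,q+s+c-1\}.
$$

*In particular, $|G|\le p-1$ if MPVC-LICQ holds and the functions $f_j$, $h_i$ $(i\in I_0)$ and $g_i$ $(i\in I_{+0})$ are continuously differentiable. The biactive $g_i$ need only be locally Lipschitz.*

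**Proof.** By Theorem 1 and Proposition 1, it is enough to show that $\Lambda_{I_{00}}\subseteq T(S,\bar x)$ and that every $\mathcal M_G$ is closed.

In the affine case, $d\in\Lambda_{I_{00}}$ implies $\bar x+td\in S$ for small $t>0$. Each $\mathcal M_G$ is a finitely generated convex cone, and hence is closed.

Now assume MPVC-LICQ. By compactness there is $\delta>0$ such that $\|\sum_{i\in I_*}\zeta_i\xi_i\|\ge\delta\sum_i|\zeta_i|$ for all $\xi_i\in D_i$ and all real $\zeta_i$. A convergent sequence in $\mathcal M_G$ therefore has bounded coefficients, and $\mathcal M_G$ is closed.

Let $\Phi$ have the components $h_i$ $(i\in I_0)$ and $g_i$ $(i\in I_{+0}\cup I_{00})$. By the sum rule and MPVC-LICQ, Lemma 1 applies to $\Phi$. For $x$ near $\bar x$, feasibility is equivalent to $\Phi(x)\in\Omega$, where $\Omega$ is the closed set of values satisfying

$$
h_i=0\ \ (I_{0+}),\qquad h_i\ge0\ \ (I_{0-}),\qquad g_i\le0\ \ (I_{+0}),\qquad h_i\ge0,\ h_ig_i\le0\ \ (I_{00}).
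$$

Let $d\in\Lambda_{I_{00}}$, with $t_\nu$ as in Definition 3. For each $i\in I_{00}$, either $h_i(\bar x+t_\nu d)=o(t_\nu)$, or this value is eventually positive and $g_i(\bar x+t_\nu d)^+=o(t_\nu)$. The remaining conditions defining $\Omega$ are violated by at most $o(t_\nu)$. Thus $\operatorname{dist}(\Phi(\bar x+t_\nu d),\Omega)=o(t_\nu)$. Lemma 1 gives $\operatorname{dist}(\bar x+t_\nu d,S)=o(t_\nu)$, so $d\in T(S,\bar x)$.

For the last assertion, note that $q\le p$ and $s=c=0$. □

**Example 2.** Consider $f=(x_1,\ x_1+x_2^2)$, $h_1=x_1$, $g_1=x_2$ and $\bar x=0$. This is [14] (Example 2), where $(\Upsilon)$ is shown to fail. Since $f(S)\subseteq\mathbb R_+^2$, the origin is Borwein proper efficient. Here $q=1$ and $s=c=0$, so Corollary 2 gives (2)–(5) with $G=\emptyset$. The same argument applies to $g_1=x_2+\frac12\|x\|$, whose subdifferential at the origin is a disc.

Finally, none of the three terms in the bound can be reduced.

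**Theorem 2.** *For all integers $q\ge1$ and $s,c\ge0$, there is an MMPVC with $p=q$ linear objectives and piecewise affine constraint functions that has these values of $q,s,c$ at $\bar x=0$ and satisfies the following:*

*(i) $\bar x$ is Borwein proper efficient, $\Lambda_{I_{00}}=T(S,\bar x)$, and all cones $\mathcal M_G$ are closed;*

*(ii) $\bar x$ is not strictly strongly stationary outside any set with fewer than $q+s+c-1$ elements.*

**Proof.** Let $N=q+s+c-1$. Partition $\{1,\dots,N\}$ into sets $N_1,N_2,N_3$ of sizes $q-1$, $s$ and $c$. The variable is $x=(a,b,x',x'')\in\mathbb R^N\times\mathbb R^N\times\mathbb R\times\mathbb R$. The first $N$ constraint pairs are $(h_i,g_i)=(a_i,b_i)$.

For $A\subseteq\{1,\dots,N\}$ and $\tau\in\mathbb R^A$ put

$$
\ell_\tau(x)=\sum_{i\in A}\big((\tau_i-1)a_i-\tau_ib_i\big).
$$

Let $k=|A|$, $\tau^0=(-1,\dots,-1)$, and $\tau^j=\tau^0+(2k+1)e_j$ for $1\le j\le k$. Write $\ell^A_j=\ell_{\tau^j}$. For $A=\emptyset$ this means $\ell^A_0=0$.

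Every $\tau\in\{0,1\}^A$ is a convex combination of $\tau^0,\dots,\tau^k$. The coefficient of $\tau^j$ is $(\tau_j+1)/(2k+1)$ for $j\ge1$, so all $k+1$ coefficients are at least $1/(2k+1)$. If $x$ satisfies the first $N$ constraints, choose $\tau_i=1$ when $a_i>0$ and $\tau_i=0$ otherwise. Then $\ell_\tau(x)\ge0$. Therefore

$$
\sum_{j=0}^k\lambda_j\ell_j^A(x)\ge0\quad\text{for some }\lambda_j\ge\frac1{2k+1}\text{ with }\sum_j\lambda_j=1.\tag{13}
$$

Define the objectives by

$$
f_{j+1}=\ell_j^{N_1}+x'+x''\qquad(0\le j\le q-1).
$$

Add $c+2$ constraint pairs with $g\equiv-1$, whose functions $h$ are

$$
x'-\sum_{i\in N_2}\max\{-a_i,-b_i\},\qquad x''-\ell_j^{N_3}\quad(0\le j\le c).\tag{14}
$$

These belong to $I_{0-}$, and $I_{00}=\{1,\dots,N\}$.

We first check the three parameters. The objective gradients are linearly independent, since the $\tau^j$ are affinely independent and each gradient has $x'$-component $1$. The subdifferential at the origin of the sum in (14) is $\{\nabla\ell_\tau\mid\tau\in[0,1]^{N_2}\}$, which has dimension $s$. All other constraint functions are affine. There are $2N+c+2$ active constraint functions on $\mathbb R^{2N+2}$, so at least $c$ must be deleted to obtain independence. Deleting $c$ of those containing $x''$ suffices.

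On $S$, each maximum in (14) is nonnegative, so $x'\ge0$. By (13) for $N_3$, also $x''\ge0$. Now (13) for $N_1$ gives (1) with $\eta_0=1/(2q-1)$, and the origin is Borwein proper efficient by Lemma 4.

The set $S$ is a closed cone, and the negatives of the functions (14) are sublinear. Hence $\Lambda_{I_{00}}=S=T(S,0)$. Each $\mathcal M_G$ is a finitely generated convex cone. This proves (i).

Suppose that (2)–(5) hold for some $G$. The $x'$-component of (2) shows that the first function in (14) has multiplier $1$. The $x''$-component shows that the multipliers of the other functions in (14) sum to $1$.

Fix $i\in\{1,\dots,N\}$, and let $d^i$ be the vector with $a_i=b_i=1$ and all other entries zero. For every $\tau\in\mathbb R^A$, we have $\ell_\tau(d^i)=-1$ if $i\in A$, and $\ell_\tau(d^i)=0$ otherwise. Pairing (2) with $d^i$ therefore gives

$$
-1+\zeta_i^g-\zeta_i^h=0.
$$

By (4), $\zeta_i^h=-1$, so (3) forces $i\in G$. Thus $|G|=N$, which proves (ii). □

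**Remark 3.** For $s=c=0$, this problem has linear objectives and affine constraint functions, and it satisfies MPVC-LICQ. Exactly $p-1$ sign conditions fail. For $p\ge2$, Corollary 1 then shows that $\varepsilon$-PADQ fails for every $\varepsilon$, whereas Theorem 1 applies with $B=I_{00}$ and gives the exact count.

## 4. Conclusions

Under an Abadie-type qualification, together with either closedness of the multiplier cones or $(\Upsilon)$, a Borwein proper efficient solution of a Lipschitz MMPVC is strictly strongly stationary outside at most $\max\{0,q+s+c-1\}$ biactive indices. This number is optimal for all $q\ge1$ and $s,c\ge0$. The hypotheses hold automatically under MPVC-LICQ and for affine constraint functions. The case $B=\emptyset$ corrects and strengthens the theorem of Huang and Zhu.

Our proof uses the convexity of Clarke subdifferentials. We do not know whether a comparable bound holds with limiting subdifferentials.
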